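# LAN property for a linear model with non-invertible jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion with drift in $\mathbb R^d$ is sent from $x$ to $Ax+\gamma$ at the times of a Poisson process. It is observed $n$ times, at high frequency, over a long period $T_n$. We determine how much information is lost because the jump times are not observed. We prove the local asymptotic normality (LAN) property for the drift, the diffusion coefficient, the intensity and $\gamma$, with and without the jump times. Without them, the component of $\gamma$ normal to the range of $A$ has rate $\sqrt n$, $\sqrt{n\log\log T_n}$ or $\sqrt{n\log T_n}$, according as the corank $q$ of $A$ is $1$, $2$ or at least $3$. With them, its rate is always $\sqrt{n\log T_n}$. For $q\ge3$, hiding the jump times leaves exactly the fraction $(q-2)/q$ of the information. The logarithmic rates persist for non-linear diffusions with resetting, and we construct an efficient estimator.

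**Résumé.** *La propriété LAN pour un modèle linéaire à sauts non inversibles.* Nous établissons la propriété LAN pour un mouvement brownien soumis aux sauts poissonniens $x\mapsto Ax+\gamma$. La vitesse d'estimation de $\gamma$ et l'information perdue lorsque les instants de saut sont cachés dépendent du corang de $A$. Un logarithme itéré apparaît en corang deux.

## 1. Introduction and main results

Let $B$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson process of intensity $\lambda$, defined on $(\Omega,\mathcal F,\mathrm P)$. Given a known $d\times d$ matrix $A$, let $X$ solve

$$X_t=x_0+\theta t+\sigma B_t+\int_0^t(AX_{r-}+\gamma-X_{r-})\,dN_r. \tag{1}$$

The unknown parameters are $\theta,\gamma\in\mathbb R^d$ and $\sigma,\lambda>0$. We exclude only the case $(A,\gamma)=(I,0)$, where $X$ does not jump. The data are $X^n=(X_{t_0},\dots,X_{t_n})$, where $t_k=k\Delta_n$ and

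$$\Delta_n\to0,\qquad T_n:=n\Delta_n\to\infty. \tag{2}$$

The choice $d=A=\gamma=1$, with drift $\theta-\lambda$, is the model of Kohatsu-Higa, Nualart and Tran [11]. Their key lemmas show that the data reveal *how many* jumps occur between two observations. In their model it is irrelevant *when* these jumps occur. We ask for which matrices $A$ this remains true, and what is lost otherwise.

Let $H$ be the range of $A$, let $F=H^\perp$ and $q=\dim F$, and let $\Pi$ be the orthogonal projection on $F$. Set

$$L_n=\begin{cases}1,&q\le1,\\ \log\log T_n,&q=2,\\ \log T_n,&q\ge3,\end{cases}\qquad\qquad \kappa_q=\begin{cases}1,&q=2,\\ (q-2)/q,&q\ge3.\end{cases}$$

Write $\varphi_V$ for the centered Gaussian density with covariance $V$, and put

$$V_s=sI+(1-s)AA^{\mathsf T},\qquad f=\int_0^1\varphi_{V_s}\,ds.$$

Define a symmetric matrix $J$ by

$$h^{\mathsf T}Jh=\int\frac{(h\cdot\nabla f)^2}{f}\quad(q\le1),\qquad h^{\mathsf T}Jh=\int\frac{((h-\Pi h)\cdot\nabla f)^2}{f}+\kappa_q|\Pi h|^2\quad(q\ge2).$$

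Finally, let $D_n=I-\Pi+L_n^{-1/2}\Pi$. For $\vartheta=(u,v,w,h)\in\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^d$, set

$$\theta_n=\theta+\frac u{\sqrt{T_n}},\qquad\sigma_n=\sigma+\frac v{\sqrt n},\qquad\lambda_n=\lambda+\frac w{\sqrt{T_n}},\qquad\gamma_n=\gamma+\frac{D_nh}{\sqrt n}.$$

**Theorem 1.1.** *Under (2), the density $p$ of $X^n$ satisfies, for every $\vartheta$,*

$$\log\frac{p(X^n;\theta_n,\sigma_n,\lambda_n,\gamma_n)}{p(X^n;\theta,\sigma,\lambda,\gamma)}=\vartheta^{\mathsf T}\mathcal N_n-\frac12\vartheta^{\mathsf T}\Gamma\vartheta+o_{\mathrm P}(1).$$

*Here $\mathcal N_n$ converges in law to $\mathcal N(0,\Gamma)$, and*

$$\Gamma=\operatorname{diag}\Big(\frac{I}{\sigma^2},\ \frac{2d}{\sigma^2},\ \frac1\lambda,\ \frac{\lambda}{\sigma^2}J\Big)$$

*is finite and positive definite. The LAN property holds with the same rates and the same $\Gamma$ if the counts $N_{t_1},\dots,N_{t_n}$ are also observed.*

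**Theorem 1.2.** *Assume (2), and suppose that all the jump times in $[0,T_n]$ are observed together with $X^n$. Then the LAN property holds with $L_n$ replaced by $L_n^*=\log T_n$ and $J$ replaced by $J^*$, where*

$$h^{\mathsf T}J^*h=\int_0^1(h-\Pi h)^{\mathsf T}V_s^{-1}(h-\Pi h)\,ds+|\Pi h|^2.$$

*The rates and the information agree with those of Theorem 1.1 if and only if $A$ is orthogonal.*

For each coordinate of $\Pi\gamma$, the optimal asymptotic variances given by Hájek's convolution theorem are therefore as follows, in units of $\sigma^2/\lambda$.

| Corank | Jump times hidden | Jump times observed |
|---|---|---|
| $q=1$ | a constant times $1/n$ | $1/(n\log T_n)$ |
| $q=2$ | $1/(n\log\log T_n)$ | $1/(n\log T_n)$ |
| $q\ge3$ | $\frac q{q-2}\cdot1/(n\log T_n)$ | $1/(n\log T_n)$ |

Since $\Pi A=0$, the process $\Pi X$ is a Brownian motion with drift that is reset to $\Pi\gamma$ at each jump. Our last result concerns the non-linear version of this process in $\mathbb R^q$, $q\ge2$:

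$$dX_t=b(X_t)\,dt+\varsigma(X_t)\,dB_t+(\gamma-X_{t-})\,dN_t,\qquad X_0=x_0. \tag{3}$$

The vector $b$ and the square matrix $\varsigma$ are smooth and bounded, with bounded derivatives, and $a=\varsigma\varsigma^{\mathsf T}$ is uniformly elliptic.

To estimate $\gamma$, let $K=\{k<n:|X_{t_{k+1}}-X_{t_k}|>\Delta_n^{1/3}\}$. Let $\bar X$ be the empirical mean, and $\widehat\Sigma$ twice the empirical covariance, of the points $X_{t_{k+1}}$, $k\in K$. Put $\widehat Z_k=\widehat\Sigma^{-1/2}(X_{t_{k+1}}-\bar X)$ and $\varepsilon_n=T_n^{-1/2}\log T_n$, and define

$$\widehat\gamma_n=\bar X+q\,\widehat\Sigma^{1/2}\,\frac{\sum_{k\in K}\Psi_n(\widehat Z_k)}{\sum_{k\in K}\operatorname{div}\Psi_n(\widehat Z_k)},\qquad\Psi_n(z)=\frac{z}{\Lambda(|z|^2+\varepsilon_n^2)}. \tag{4}$$

Here $\Lambda(t)=t\log(e+1/t)$ if $q=2$, and $\Lambda(t)=t$ if $q\ge3$. When (4) is undefined, set $\widehat\gamma_n=0$. This estimator does not use $b$, $\varsigma$ or $\lambda$.

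**Theorem 1.3.** *Assume (2) and $q\ge2$.*

*(a) Model (3) has the LAN property for $\gamma$, with rate $\sqrt{nL_n}$ and information $\lambda\kappa_q\,a(\gamma)^{-1}$.*

*(b) Suppose also that $n\Delta_n^2$ is bounded. Under any sequence of true values $\gamma_n\to\gamma$,*

$$\sqrt{nL_n}\,(\widehat\gamma_n-\gamma_n)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\ a(\gamma)/(\lambda\kappa_q)\big).$$

*The same holds for $\Pi X$ in model (1), with $a=\sigma^2I$ and target $\Pi\gamma_n$, along any convergent sequence of the four parameters. Thus the estimator is regular and efficient in both models.*

For continuous diffusions, LAMN and LAN were proved by Gobet [7, 8]. The result of [11] was extended to an Ornstein–Uhlenbeck process with unit jumps in [16], and to the drift parameter of an ergodic diffusion with invertible jump maps in [12]. Ogihara and Uehara [15] treat drift, diffusion and jump parameters together when the jump sizes have a regular density. Their jump parameters have rate $\sqrt{T_n}$.

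The closest work is that of Clément, Delattre and Gloter [2]. They prove LAMN at rate $\sqrt n$ for finitely many jumps of a scalar diffusion, assuming that the jump times are observed and the jump map is non-degenerate. The scalar version of $V_s$ appears there, and the case $q=0$ of Theorem 1.2 is a long-horizon analogue of their formula. Theorem 1.1 removes both assumptions, and needs neither ergodicity nor any condition on the speed at which $\Delta_n\to0$.

Resetting has been much studied in physics since [4], and the singularity of the stationary density at the reset point is known [5]. See [1] for affine resetting. We know of no earlier efficiency bounds for the reset point.

The reason for the three regimes is the following. Each jump lands on the affine space $\gamma+H$. An observation made a time $s\Delta_n$ later locates that space with precision $\sqrt{s\Delta_n}$. When $s$ is hidden, averaging over it produces the singularity of the Green function of $\mathbb R^q$. Its Fisher information is finite for $q=1$, and diverges like an iterated logarithm for $q=2$ and like a logarithm for $q\ge3$.

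We handle this divergence by truncating the score, an idea from the theory of almost regular i.i.d. location models [17, 9]. For estimation with unbounded variance-gamma densities, see [14]. Conditioning on the number of jumps comes from [11]. The estimator combines Mancini's threshold [13] with Le Cam's one-step correction.

## 2. Preliminaries

We drop the index $n$ from $\Delta_n,T_n,L_n$ and take $n$ large. The symbol $\|\cdot\|$ denotes an $L^2$ norm, and $C,c$ are positive constants that may change from line to line. We write $y=(y',z)\in H\times F$. A density on a zero-dimensional space is the constant $1$.

For $q\ge1$, let $\varphi_s=\varphi_{sI}$ on $F$, and set

$$G(z)=\int_0^1\varphi_s(z)\,ds,\qquad\rho=\frac{|\nabla G|^2}G.$$

The function $G$ is radial and decreasing. Let $\omega_q$ be the area of the unit sphere. The substitution $t=|z|^2/(2s)$ gives, as $z\to0$,

$$|\nabla G(z)|\sim\frac{2|z|^{1-q}}{\omega_q},\qquad G(z)\sim\begin{cases}\sqrt{2/\pi},&q=1,\\ \pi^{-1}\log(1/|z|),&q=2,\\ 2|z|^{2-q}/((q-2)\omega_q),&q\ge3.\end{cases} \tag{5}$$

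Hence $\rho(z)\sim(\pi|z|^2\log(1/|z|))^{-1}$ for $q=2$, and $\rho(z)\sim2(q-2)\omega_q^{-1}|z|^{-q}$ for $q\ge3$.

For $q\ge2$, introduce the annulus and the truncated score

$$\mathcal A_n=\{T^{-1/2}<|z|<1/L\},\qquad\psi_n=-L^{-1/2}\,\mathbf 1_{\mathcal A_n}\frac{\nabla G}G.$$

Integration in polar coordinates gives $\int_{\mathcal A_n}\rho\sim q\kappa_qL$. Therefore

$$\int\psi_n\psi_n^{\mathsf T}G\to\kappa_qI,\qquad\sup|\psi_n|\le C\sqrt{T/L},\qquad\int|\psi_n(z)|^2dz\le C. \tag{6}$$

For $q\le1$, set $\psi_n=0$. The first lemma will be applied to both (1) and (3).

**Lemma 2.1.** *Let $q\ge2$. For $\eta\in F$ with $|\eta|\le1$, let $g_n(\eta;y',z)$ be positive probability densities on $H\times F$, of class $C^1$ in $\eta\ne z$. Write $z_\eta=z-\eta$. Assume that there are a positive probability density $\nu$ and an integrable function $\bar\nu$ on $H$ such that, uniformly in $\eta$:*

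*(i) for $0<|z_\eta|\le1$, we have $g_n\le\bar\nu(y')G(z_\eta)$ and $|\nabla_\eta g_n|^2/g_n\le\bar\nu(y')\rho(z_\eta)$;*

*(ii) for each $y'$, as $n\to\infty$ and $z_\eta\to0$,*

$$g_n=(\nu(y')+o(1))G(z_\eta),\qquad\nabla_\eta g_n=-\nu(y')\nabla G(z_\eta)+o(|\nabla G(z_\eta)|);$$

*(iii) $\int_{|z_\eta|>\delta}|\nabla_\eta g_n|^2/g_n\le C\log(1/\delta)$ for $0<\delta\le1/2$.*

*Then $\int\psi_n\psi_n^{\mathsf T}g_n(0)\to\kappa_qI$. Moreover, uniformly for bounded $h\in F$, with $\eta_n=h/\sqrt{TL}$,*

$$\Big\|\sqrt T\big(\sqrt{g_n(\eta_n)}-\sqrt{g_n(0)}\big)-\tfrac12\,h\cdot\psi_n\sqrt{g_n(0)}\Big\|\to0.$$

*Proof.* Almost every $z$ lies outside the segment $[0,\eta_n]$, so we may integrate derivatives along this segment. We split the squared norm into three regions.

On $\{|z|\le T^{-1/2}\}$, use $(\sqrt\alpha-\sqrt{\alpha'})^2\le|\alpha-\alpha'|$. By (i), $|\nabla_\eta g_n|\le\bar\nu|\nabla G(z_\eta)|$. By (5), this region contributes at most

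$$CT|\eta_n|\int_{|z|\le2T^{-1/2}}|\nabla G|\le CL^{-1/2}.$$

On $\{|z|\ge1/L\}$, the Cauchy–Schwarz inequality and (iii) bound the contribution by $CT|\eta_n|^2\log(2L)$, which tends to zero.

On $\mathcal A_n$, the function inside the norm equals

$$L^{-1/2}\,h\cdot\int_0^1\Big[\nabla_\eta\sqrt{g_n}(t\eta_n)+\frac{\nabla G(z)}{2G(z)}\sqrt{g_n(0)}\Big]dt.$$

On this annulus, $z\to0$ and $|\eta_n|/|z|\to0$ uniformly. By (5), replacing $z$ by $z-t\eta_n$ changes $G$ and $\nabla G$ by relative errors that tend uniformly to zero. The squared bracket is therefore at most $\epsilon_n(y')\rho(z)$, where $\epsilon_n\to0$ pointwise by (ii) and $\epsilon_n\le C\bar\nu$ by (i). Since $\int_{\mathcal A_n}\rho=O(L)$, dominated convergence proves the expansion.

The covariance limit follows in the same way from (i), (ii) and (6). ∎

For $|\beta|\le1$, define densities on $(0,1)\times\mathbb R^d$ and on $\mathbb R^d$ by

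$$f^*_\beta(s,y)=\varphi_{V_s}\big(y-s\beta-(1-s)A\beta\big),\qquad f_\beta(y)=\int_0^1f_\beta^*(s,y)\,ds.$$

They describe an interval containing one jump, with its time observed and hidden respectively. Put $M_n=\min(T,1/\Delta)^{1/10}$.

**Proposition 2.2.** *Let $\beta_n\to0$ and $f_n=f_{\beta_n}$. There are functions $S_n(y)=S_n^0(y)+\psi_n(\Pi y)$, with $|S_n^0(y)|\le M_n\mathbf 1_{\{|y|\le M_n\}}$, such that, uniformly for bounded $h\in\mathbb R^d$,*

$$\Big\|\sqrt T\Big(\sqrt{f_n(\cdot-D_nh/\sqrt T)}-\sqrt{f_n}\Big)-\tfrac12\,h\cdot S_n\sqrt{f_n}\Big\|\to0, \tag{7}$$

*and*

$$\int S_nf_n\to0,\qquad\int S_nS_n^{\mathsf T}f_n\to J,\qquad\int|S_n|^4f_n=o(T). \tag{8}$$

*Relations (7) and (8) also hold for $f^*_{\beta_n}$, translated in $y$, with $L^*$, $J^*$ and suitable functions $S_n^*(s,y)$.*

*Proof. Step 1: bounds on the derivatives.* The matrix $V_s$ preserves $H$ and $F$. It equals $sI$ on $F$, and it is positive definite on $H$ for every $s\in[0,1]$. Hence

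$$f_\beta^*(s,y)=e^{\beta\cdot z}\,\nu_\beta(s,y')\,\varphi_s(z),$$

where $\nu_\beta$ is $e^{-s|\Pi\beta|^2/2}$ times a uniformly non-degenerate Gaussian density on $H$. It is smooth in $(\beta,s,y')$, and

$$\nu_\beta\le Ce^{-c|y'|^2},\qquad|\nabla_{y'}\log\nu_\beta|^2+|\partial_s\log\nu_\beta|\le C(1+|y'|^2).$$

It follows, using Cauchy–Schwarz for the second inequality, that

$$\frac{|\nabla_{y'}f^*_\beta|^2}{f^*_\beta}\le Ce^{-c|y'|^2+|z|}\varphi_s(z),\qquad\frac{|\nabla_{y'}f_\beta|^2}{f_\beta}\le Ce^{-c|y'|^2+|z|}G(z). \tag{9}$$

Both bounds are integrable.

For the derivative in $z$, let $s_0=(1+|y'|^2)^{-1}$. Split $f_\beta=f^{(1)}+f^{(2)}$ according to whether $s\le s_0$ or $s>s_0$. For $s\le s_0$, the ratio $\nu_\beta(s,y')/\nu_\beta(0,y')$ lies in $[c,C]$. The vectors $\nabla\varphi_s(z)$ all have the same direction, and $\int_0^{s_0}\varphi_s(z)ds=s_0^{1-q/2}G(z/\sqrt{s_0})$. Thus

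$$\frac{|\nabla_zf^{(1)}|^2}{f^{(1)}}\le Ce^{-c|y'|^2+|z|}\Big(G(z)+s_0^{-q/2}\rho(z/\sqrt{s_0})\Big).$$

By Cauchy–Schwarz,

$$\frac{|\nabla_zf^{(2)}|^2}{f^{(2)}}\le\int_{s_0}^1\Big|\Pi\beta-\frac zs\Big|^2f_\beta^*\,ds\le Cs_0^{-2-q/2}e^{-c|y'|^2-c|z|^2}.$$

For $|z|\ge1$, we have $\rho(z)\le\int_0^1|z|^2s^{-2}\varphi_s(z)ds\le Ce^{-c|z|^2}$. Together with (5), this shows that $G(z)+\sup_{t\ge1}\rho(tz)\le C\rho(z)$ for $|z|\le1$.

The quantity $|\nabla g|^2/g$ is subadditive in $g$, and the powers of $s_0$ are absorbed by the Gaussian factor in $y'$. We conclude that

$$\frac{|\nabla_zf_\beta|^2}{f_\beta}\le Ce^{-c|y'|^2}\Big(\rho(z)\mathbf 1_{\{|z|\le1\}}+e^{-c|z|^2}\mathbf 1_{\{|z|>1\}}\Big). \tag{10}$$

If $q=1$, this bound is integrable and $f_\beta$ is continuous across $\{z=0\}$. In that case $\sqrt{f_\beta}\in W^{1,2}(\mathbb R^d)$.

*Step 2: directions with finite information.* Let $Q=I$ if $q\le1$, and $Q=I-\Pi$ otherwise. Define $S_n^0=-Q\nabla\log f_n$ wherever this vector and $y$ both have norm at most $M_n$, and $S_n^0=0$ elsewhere. By (9), (10) and dominated convergence,

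$$Q\nabla\sqrt{f_n}\to Q\nabla\sqrt f,\qquad S_n^0\sqrt{f_n}\to-2Q\nabla\sqrt f\qquad\text{in }L^2.$$

Since translations are continuous in $L^2$, for any $\eta_n\to0$,

$$\sqrt T\Big(\sqrt{f_n(\cdot-\eta_n-Qh/\sqrt T)}-\sqrt{f_n(\cdot-\eta_n)}\Big)\to-h\cdot Q\nabla\sqrt f\quad\text{in }L^2, \tag{11}$$

uniformly for bounded $h$. This proves (7) for $q\le1$.

*Step 3: singular directions.* For $q\ge2$, apply Lemma 2.1 to $g_n(\eta;y',z)=f_n(y',z-\eta)$, with $\nu=\nu_0(0,\cdot)$. Conditions (i) and (iii) follow from the bound on $\nu_\beta$ and from (10).

To check (ii), note that $G$ and $|\nabla G|$ tend to infinity as $z\to0$, whereas the contribution of $s>\epsilon$ to each stays bounded, for every $\epsilon>0$. Now use the continuity of $\nu_\beta(s,y')$ at $(\beta,s)=(0,0)$ and the relation $G=o(|\nabla G|)$.

Adding the expansion of Lemma 2.1 to (11), with $\eta_n=\Pi h/\sqrt{TL}$, gives (7).

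*Step 4: moments.* The functions $\psi_n\sqrt{f_n}$ are bounded in $L^2$ and tend to zero almost everywhere, hence weakly. They are therefore asymptotically orthogonal to $S_n^0\sqrt{f_n}$, which gives the second limit in (8). The third follows from $\sup|S_n|=o(\sqrt T)$. For the first, take the scalar product of the function in (7) with $\sqrt{f_n}$ and use the identity

$$\langle\sqrt{\tilde p}-\sqrt p,\sqrt p\rangle=-\tfrac12\|\sqrt{\tilde p}-\sqrt p\|^2, \tag{12}$$

valid for any two probability densities. The matrix $J$ is finite by Step 1. It is positive definite because a density cannot be constant along a direction.

*Step 5: observed jump time.* By (9), Step 2 applies to $f^*_{\beta_n}$ with $Q=I-\Pi$, and gives the information $\int_0^1QV_s^{-1}Q\,ds$. For the normal directions, take $L=\log T$ and replace $\psi_n$ by

$$\psi_n^*(s,z)=L^{-1/2}\mathbf 1_{\{s>1/T\}}(z/s-\Pi\beta_n).$$

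Given $s$, the variable $z$ has law $\mathcal N(s\Pi\beta_n,sI)$ and is independent of $y'$. For a shift $\eta_n=\Pi h/\sqrt{TL}$ of this Gaussian law, the squared Hellinger distance is at most $C(1\wedge|\eta_n|^2/s)$. The squared remainder of the first-order expansion of the root density is at most $C|\eta_n|^4/s^2$. So the squared norm in (7), for normal shifts, is at most

$$CT\int_0^{1/T}\Big(1\wedge\frac{|\eta_n|^2}s\Big)ds+CT\int_{1/T}^1\frac{|\eta_n|^4}{s^2}\,ds\le C\,\frac{\log L}L.$$

The covariance of $\psi_n^*$ is $\Pi$, and its fourth moment is $O(T/L^2)$. The two groups of directions are combined as in Steps 3 and 4. ∎

We finish with a criterion for LAN that allows an auxiliary observation to be removed. Suppose that on each interval we record $X_{t_{k+1}}$ and an auxiliary variable. Given the past, let this record have positive densities $p_n(x,\cdot)$ and $\tilde p_n(x,\cdot)$ under the true and perturbed parameters, where $x=X_{t_k}$. Write $\mathrm E_x$ for expectation under $p_n(x,\cdot)$. Let $\zeta_n(x,\cdot)$ be a function of the record that is linear in the local parameter $\vartheta$.

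We use the following known result, which is [15, Theorem 2.1] (a conditional form of a theorem of Jeganathan [10]) combined with the martingale central limit theorem. Suppose that $\mathrm E_x\zeta_n=0$, and that the sums over $x=X_{t_0},\dots,X_{t_{n-1}}$ of

$$\|\sqrt{\tilde p_n}-(1+\tfrac12\zeta_n)\sqrt{p_n}\|^2,\qquad\mathrm E_x\zeta_n^2,\qquad\mathrm E_x[\zeta_n^2\mathbf 1_{\{|\zeta_n|>\epsilon\}}] \tag{13}$$

converge in probability to $0$, $\vartheta^{\mathsf T}\Gamma\vartheta$ and $0$, for all $\vartheta$ and $\epsilon>0$. Then LAN holds with information $\Gamma$.

**Lemma 2.3.** *Assume that, uniformly in $x$,*

$$n\|\sqrt{\tilde p_n}-(1+\tfrac12\zeta_n)\sqrt{p_n}\|^2\to0,\qquad n\mathrm E_x\zeta_n^2\to\vartheta^{\mathsf T}\Gamma\vartheta,\qquad n\mathrm E_x\zeta_n^4\to0. \tag{14}$$

*Then the full record has the LAN property with information $\Gamma$. So does $X^n$ alone, provided that there are sets $\mathcal G_n$ and functions $\chi_n$ of $(x,X_\Delta)$ with*

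$$\frac1n\sum_{k<n}\mathrm P(X_{t_k}\notin\mathcal G_n)\to0,\qquad\sup_{x\in\mathcal G_n}n\mathrm E_x(\zeta_n-\chi_n)^2\to0. \tag{15}$$

*Proof.* By (12) and (14), $\mathrm E_x\zeta_n=o(n^{-1/2})$ uniformly. We may therefore center $\zeta_n$, and the first assertion follows from the result just recalled.

For the second, put $\hat\zeta_n=\mathrm E_x[\zeta_n\mid X_\Delta]$. For non-negative functions $g_1,g_2$ and real $t$,

$$(\|g_1\|-t\|g_2\|)^2\le2\|g_1-tg_2\|^2.$$

This follows from the triangle inequality if $t\ge0$, and from $\langle g_1,g_2\rangle\ge0$ if $t<0$. Apply it in the auxiliary variable, with $X_\Delta$ fixed and $t=1+\hat\zeta_n/2$. The first quantity in (13), computed for the marginal densities and $\hat\zeta_n$, is then at most

$$o(1/n)+\mathrm E_x(\zeta_n-\hat\zeta_n)^2.$$

On $\mathcal G_n$ we have $\mathrm E_x(\zeta_n-\hat\zeta_n)^2\le\mathrm E_x(\zeta_n-\chi_n)^2=o(1/n)$. On that set the three marginal quantities in (13) are thus $o(1/n)$, $(\vartheta^{\mathsf T}\Gamma\vartheta+o(1))/n$ and $o(1/n)$. Outside $\mathcal G_n$ they are all $O(1/n)$, so these terms are negligible by (15). ∎

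## 3. Proof of Theorems 1.1 and 1.2

Consider an interval $[0,\Delta]$ starting from $x$. Let $m=N_\Delta$, with Poisson probabilities $\pi_m$. Let $p_m$ be the conditional density of $X_\Delta$ given $m$. A tilde indicates the perturbed parameters. Set

$$\xi=\frac{X_\Delta-x-\theta\Delta}{\sigma\sqrt\Delta},\qquad Y=\frac{X_\Delta-Ax-\gamma}{\sigma\sqrt\Delta},\qquad\beta_n=\frac{\sqrt\Delta\,\theta}\sigma.$$

We first prove (14) for the record $(m,X_\Delta)$. Remainders of root densities are measured in $L^2$ and are uniform in $x$.

*No jump.* The Gaussian location-scale expansion gives

$$\sqrt{\tilde p_0}=(1+\tfrac12\zeta_n^0)\sqrt{p_0}+o(n^{-1/2}),\qquad\zeta_n^0=\frac{u\cdot\xi+v(|\xi|^2-d)}{\sigma\sqrt n}\,\mathbf 1_{\{|\xi|\le M_n\}}.$$

*The effect of $(\theta,\sigma)$ when $m\ge1$.* Given the jump times, $X_\Delta$ is a function of $m+1$ independent increments of $\theta t+\sigma B_t$. Replacing $(\theta,\sigma)$ by $(\theta_n,\sigma_n)$ changes the law of each increment by at most $C/n$ in squared Hellinger distance. The change in $p_m$ is thus at most $C(m+1)/n$, for any value of $\gamma$. Since $1/n=o(1/T)$, only the perturbation of $\gamma$ matters in the next two estimates.

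*One jump.* The jump occurs at time $(1-s)\Delta$, with $s$ uniform on $(0,1)$. By (1), the pair $(s,Y)$ has density $f^*_{\beta_n}$. Replacing $\gamma$ by $\gamma_n$ in the dynamics shifts $Y$ by $D_nh/(\sigma\sqrt T)$. Proposition 2.2 gives

$$\sqrt{\tilde p_1}=\Big(1+\frac{h\cdot S_n(Y)}{2\sigma\sqrt T}\Big)\sqrt{p_1}+o(T^{-1/2}).$$

*Several jumps.* We claim that, for all $|\beta|\le|\beta_n|$ and $h'\in\mathbb R^d$,

$$\Big\|\sqrt{f_\beta(\cdot-D_nh'/\sqrt T)}-\sqrt{f_\beta}\Big\|\le\frac{C(1+|h'|)}{\sqrt T}. \tag{16}$$

For $|h'|\le1$ this follows from Proposition 2.2, which applies to every sequence of drifts tending to zero. For larger $h'$, divide the translation into $\lceil|h'|\rceil$ equal parts.

Let $m\ge2$. Condition on $B$ and $N$ up to the $(m-1)$th jump, and denote its time by $(1-\alpha)\Delta$. The variable $\alpha$ has density $m(m-1)\alpha(1-\alpha)^{m-2}$, so $\mathrm E[1/\alpha]=m$. The last jump is uniform on the remaining interval. Conditionally, $X_\Delta$ is therefore a constant plus $\sigma\sqrt{\alpha\Delta}\,Y'$, where $Y'$ has density $f_{\sqrt\alpha\beta_n}$.

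Perturbing $\gamma$ adds to $X_\Delta$ the vector

$$n^{-1/2}(I+A+\dots+A^{m-1})D_nh=n^{-1/2}D_nh_m,\qquad h_m=h+(A+\dots+A^{m-1})D_nh.$$

The equality holds because $D_n$ is the identity on the range of $A$. We have $|h_m|\le C^m$. Apply (16) with $h'=h_m/(\sigma\sqrt\alpha)$, and use the convexity of the squared Hellinger distance. This gives

$$\|\sqrt{\tilde p_m}-\sqrt{p_m}\|^2\le C^m/T.$$

*Summation over $m$.* The weights satisfy

$$\sqrt{\tilde\pi_m/\pi_m}=e^{-w\Delta/(2\sqrt T)}\Big(1+\frac w{\lambda\sqrt T}\Big)^{m/2}.$$

This equals $1+o(n^{-1/2})$ for $m=0$, and $1+w/(2\lambda\sqrt T)+o(T^{-1/2})$ for $m=1$. For all $m$ it is $1+O(C^m/\sqrt T)$. Define

$$\zeta_n=\zeta_n^0\mathbf 1_{\{m=0\}}+\zeta_n^1\mathbf 1_{\{m=1\}},\qquad\zeta_n^1=\frac1{\sqrt T}\Big(\frac w\lambda\mathbf 1_{\{|Y|\le M_n\}}+\frac{h\cdot S_n(Y)}\sigma\Big).$$

The squared remainder in (14) is at most

$$o(1/n)+\pi_1\,o(1/T)+\sum_{m\ge2}\pi_mC^m/T=o(1/n),$$

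because $\pi_1\sim\lambda\Delta$ and $\sum_{m\ge2}\pi_mC^m=O(\Delta^2)$. By (8), $n\mathrm E_x\zeta_n^4\to0$ and

$$n\mathrm E_x\zeta_n^2\to\frac{|u|^2+2dv^2}{\sigma^2}+\frac{w^2}\lambda+\frac\lambda{\sigma^2}h^{\mathsf T}Jh.$$

This proves (14), and hence LAN when the counts are observed.

*Removing the counts.* Choose a unit vector $\ell$ such that the affine function $x\mapsto\ell\cdot(Ax+\gamma-x)$ is not identically zero. If $q\ge1$, take $\ell\in F$; the function is then $\ell\cdot(\gamma-x)$. Let

$$\mathcal G_n=\{x:|\ell\cdot(Ax+\gamma-x)|>\Delta^{1/3}\}.$$

If the affine function is constant, $\mathcal G_n=\mathbb R^d$ for large $n$. Otherwise, let $\tau_t$ be the time elapsed at $t$ since the last jump, or since $0$ if there has been none. It is distributed as the minimum of $t$ and an exponential variable. Given $N$, the vector $X_t$ is Gaussian with covariance at least $\sigma^2\tau_tI$. Hence, for $t\ge1$,

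$$\mathrm P(X_t\notin\mathcal G_n)\le C\Delta^{1/3}\,\mathrm E\tau_t^{-1/2}\le C\Delta^{1/3}.$$

The proportion of indices with $t_k<1$ tends to zero, so the first condition in (15) holds.

Take $\chi_n=\zeta_n^0+\zeta_n^1$, which depends only on $(x,X_\Delta)$. Then

$$\chi_n-\zeta_n=\zeta_n^0\mathbf 1_{\{m\ge1\}}+\zeta_n^1\mathbf 1_{\{m\ge2\}}+\zeta_n^1\mathbf 1_{\{m=0\}}.$$

The first term satisfies $n\mathrm E_x[(\zeta_n^0)^2\mathbf 1_{\{m\ge1\}}]\le C\Delta M_n^4\to0$.

For the second, condition on $m\ge1$ and on the time $(1-s)\Delta$ of the last jump. The vector $\Pi Y$ has law $\mathcal N(s\Pi\beta_n,sI)$, and $s$ has density $m(1-s)^{m-1}\le m$. Comparison with the case $m=1$ gives $\mathrm E_x[|\psi_n(\Pi Y)|^2\mid m]\le Cm$. Therefore

$$n\mathrm E_x[(\zeta_n^1)^2\mathbf 1_{\{m\ge2\}}]\le\frac C\Delta\sum_{m\ge2}\pi_m(M_n^2+m)\le C\Delta M_n^2\to0.$$

For the third, let $x\in\mathcal G_n$. Given $m=0$, the vector $Y$ is Gaussian with covariance $I$, and its mean has size at least $c\Delta^{-1/6}$ in direction $\ell$. Recall that $M_n\le\Delta^{-1/10}$ and that $\psi_n$ is supported in the unit ball of $F$. By (6),

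$$n\mathrm E_x[(\zeta_n^1)^2\mathbf 1_{\{m=0\}}]\le\frac C\Delta\Big(M_n^2+\int|\psi_n|^2dz\Big)e^{-c\Delta^{-1/3}}\to0.$$

Lemma 2.3 now proves Theorem 1.1.

*Observed jump times.* Let $p_m$ instead be the joint density of the jump times and $X_\Delta$, given $m$. The law of the jump times given $m$ does not depend on the parameters. The proof of (14) above applies with $f_\beta^*,S_n^*,L^*,J^*$ in place of $f_\beta,S_n,L,J$. In the step with several jumps, the variable $s$ is the time elapsed since the last jump divided by $\alpha\Delta$. The first part of Lemma 2.3 gives the LAN property in Theorem 1.2.

It remains to compare the two experiments. If $q\in\{1,2\}$, their rates differ. If $q\ge3$, their information differs because $\kappa_q<1$.

If $q=0$, let $(s,Y)$ have density $f_0^*$. Then $-\nabla\log f(Y)=\mathrm E[V_s^{-1}Y\mid Y]$, so

$$J^*-J=\mathrm E\big[\operatorname{Cov}(V_s^{-1}Y\mid Y)\big].$$

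Since $f_0^*$ is positive, this matrix vanishes exactly when $V_s$ does not depend on $s$, that is, when $AA^{\mathsf T}=I$. ∎

## 4. Proof of Theorem 1.3

Let $p_t(x,y)>0$ be the transition density of (3) without jumps. For $0<t\le1$ and $j=0,1$,

$$|\nabla_x^jp_t(x,y)|\le Ct^{-j/2}\varphi_{Ct}(y-x),\qquad\int|\nabla_x\log p_t|^4\,p_t\,dy\le Ct^{-2}. \tag{17}$$

The first estimate is classical [6, 7]. For the second, the Bismut–Elworthy–Li formula [3] expresses $\nabla_x\log p_t(x,y)$ as the conditional expectation of $t^{-1}\int_0^t(\varsigma^{-1}(X_r)\nabla_xX_r)^{\mathsf T}dB_r$ given $X_t=y$. The Jensen and Burkholder inequalities then give the bound.

Applying (17) on the last jump-free period, we get, for $t\ge1$ and $r\le1/2$,

$$\mathrm P(|X_t-\gamma|\le r)\le\mathrm E\Big[1\wedge\frac{Cr^2}{\tau_t\wedge1}\Big]\le Cr^2\log(1/r). \tag{18}$$

*Proof of (a).* After a linear change of coordinates, assume $a(\gamma)=I$. Let $Z=(X_\Delta-\gamma)/\sqrt\Delta$. Given $m=N_\Delta\ge1$, and when the reset point is $\gamma+\sqrt\Delta\eta$, the density of $Z$ is

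$$g_n(\eta;z)=\int_0^1\frac{\lambda\Delta e^{-\lambda\Delta s}}{1-e^{-\lambda\Delta}}\;\Delta^{q/2}p_{s\Delta}(\gamma+\sqrt\Delta\eta,\gamma+\sqrt\Delta z)\,ds.$$

The first factor in the integral is $1+O(\Delta)$.

Freezing the diffusion coefficient at $y$, Duhamel's formula gives

$$p_t(x,y)-\varphi_{ta(y)}(y-x)=\int_0^t\!\!\int p_{t-r}(x,x')\,\Phi_r(x',y)\,dx'dr.$$

Here $|\Phi_r(x',y)|\le Cr^{-1/2}\varphi_{Cr}(y-x')$, because $a$ is Lipschitz and $b$ is bounded. By (17), the derivative of order $j\le1$ in $x$ of the left side is bounded by $Ct^{(1-j)/2}\varphi_{Ct}(y-x)$. Also, $|a(\gamma+\sqrt\Delta z)-I|\le C\sqrt\Delta(1+|z-\eta|)$ for $|\eta|\le1$. Consequently,

$$\big|\nabla_\eta^j\big(g_n(\eta;z)-G(z-\eta)\big)\big|\le C\sqrt\Delta\int_0^1s^{-j/2}\varphi_{Cs}(z-\eta)\,ds,\qquad j=0,1. \tag{19}$$

For $|z-\eta|\le1$, the right side is at most $C\sqrt\Delta\,|\nabla^jG(z-\eta)|$. This proves (i) and (ii) of Lemma 2.1, with $H=\{0\}$. Condition (iii) follows from (17) and two applications of Cauchy–Schwarz:

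$$\int_{|z-\eta|>\delta}\frac{|\nabla_\eta g_n|^2}{g_n}\le C\int_0^1\frac1s\Big(1\wedge\frac{\sqrt s}\delta\Big)ds\le C\log(1/\delta).$$

Apply Lemma 2.3 to the record $(\mathbf 1_{\{m\ge1\}},X_\Delta)$, with

$$\chi_n=T^{-1/2}h\cdot\psi_n(Z),\qquad\zeta_n=\chi_n\mathbf 1_{\{m\ge1\}},\qquad\mathcal G_n=\{|x-\gamma|>\Delta^{1/3}\}.$$

The transition on $\{m=0\}$ does not depend on $\gamma$. So Lemma 2.1 and (6) give (14), with limit $\lambda\kappa_q|h|^2$. The first condition in (15) follows from (18). On $\mathcal G_n$, (6) and (17) give

$$n\mathrm E_x[\chi_n^2\mathbf 1_{\{m=0\}}]\le C\Delta^{-1}e^{-c\Delta^{-1/3}}\to0.$$

This proves (a).

*Proof of (b).* The estimates below depend only on bounds for the coefficients, the ellipticity constant, $\lambda$ and $1/\lambda$. They therefore hold along the parameter sequences in the statement, and we write $\gamma$ for the current true value. The sampling assumption means that $\Delta\le C/T$.

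*Step 1: detection of the jumps.* Let $K^*$ be the set of intervals containing a jump, and let

$$K'=\{k\in K^*:|X_{t_k}-\gamma|\le2\Delta^{1/3}\}.$$

By (17), outside an event of probability at most $Cne^{-c\Delta^{-1/3}}\to0$, all jump-free increments have norm at most $\Delta^{1/3}$, and so do all the vectors $X_{t_{k+1}}-\gamma$, $k\in K^*$. In that case $K^*\setminus K'\subset K\subset K^*$. By (18),

$$\mathrm E|K'|\le C+CT\Delta^{2/3}\log(1/\Delta)\le CT^{1/3}\log T.$$

For fixed $K$, the estimator (4) is affine equivariant, because $\Psi_n$ commutes with orthogonal maps. We may thus assume again that $a(\gamma)=I$.

Put $Z_k=(X_{t_{k+1}}-\gamma)/\sqrt\Delta$. The pair $(\mathbf 1_{\{k\in K^*\}},Z_k\mathbf 1_{\{k\in K^*\}})$ is independent of the past at $t_k$. Given $k\in K^*$, the vector $Z_k$ is distributed as a variable $Z$ with density $g_n(0;\cdot)$. Hence, for any deterministic function $\phi$, possibly depending on $n$,

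$$\langle\phi\rangle:=\frac1{\lambda T}\sum_{k\in K}\phi(Z_k)=\frac1{\lambda T}\sum_{k\in K^*}\phi(Z_k)+O_{\mathrm P}\big(T^{-2/3}\log T\;\mathrm E|\phi(Z)|\big). \tag{20}$$

The main term is a sum of $n$ i.i.d. variables. Its mean is $(1+O(\Delta))\mathrm E\phi(Z)$, and its variance is at most $C\,\mathrm E|\phi(Z)|^2/T$.

*Step 2: moments.* Let $R(z)=|z|+\varepsilon_n$. Direct differentiation gives $|\nabla^j\Psi_n|\le CR^{-1-j}$ for $j\le2$.

Both $g_n(0;\cdot)$ and $\int_0^1\varphi_{Cs}\,ds$ give mass at most $Cr^2\log(e+1/r)$ to the ball of radius $r$ about the origin. The integrals of $R^{-1},R^{-2},R^{-3},R^{-4}$ against either density are therefore, respectively,

$$O(1),\qquad O(\log^2T),\qquad O(\sqrt T),\qquad O(T/\log T). \tag{21}$$

By (19), (21) and the rotational invariance of $G$,

$$|\mathrm EZ|+|2\mathrm EZZ^{\mathsf T}-I|+|\mathrm E\Psi_n(Z)|=O(T^{-1/2}),$$

$$\mathrm E\nabla\Psi_n(Z)=d_nI+o(1),\qquad\mathrm E[\Psi_n\Psi_n^{\mathsf T}(Z)]=v_nI+o(1).$$

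Here integration by parts and (5) give

$$d_n=\frac1q\int|\Psi_n||\nabla G|\sim\frac Lq,\qquad v_n=\frac1q\int|\Psi_n|^2G\sim\frac L{q^2\kappa_q}.$$

Let $\bar Z=(\bar X-\gamma)/\sqrt\Delta$ and $W=(\widehat\Sigma/\Delta)^{-1/2}$. From (20) and (21),

$$\delta_n:=|\bar Z|+|W-I|=O_{\mathrm P}(T^{-1/2}),\qquad\langle\nabla\Psi_n\rangle=d_nI+O_{\mathrm P}(1).$$

Moreover, $\mathrm E|\Psi_n(Z)|^4=o(Tv_n^2)$, and the bias $O(T^{-1/2})$ is $o(\sqrt{v_n/T})$. Lyapunov's theorem yields

$$\sqrt{\lambda T/v_n}\;\langle\Psi_n\rangle\xrightarrow{\ \mathcal L\ }\mathcal N(0,I). \tag{22}$$

*Step 3: the correction.* We have $\widehat Z_k=W(Z_k-\bar Z)$ and $\delta_n=o_{\mathrm P}(\varepsilon_n)$. With probability tending to one, $R$ is therefore at least $R(Z_k)/2$ on the segments from $Z_k$ to $Z_k-\bar Z$ and from $Z_k-\bar Z$ to $\widehat Z_k$, for every $k$. Taylor's formula gives

$$\Psi_n(\widehat Z_k)=\Psi_n(Z_k)-\nabla\Psi_n(Z_k)\bar Z+O\big(\delta_nR(Z_k)^{-1}+\delta_n^2R(Z_k)^{-3}\big),$$

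$$\nabla\Psi_n(\widehat Z_k)=\nabla\Psi_n(Z_k)+O\big(\delta_nR(Z_k)^{-2}+\delta_nR(Z_k)^{-3}\big).$$

Sum these expansions over $K$, bound the remainders by (20) and (21), and substitute in (4). We obtain

$$\frac{\widehat\gamma_n-\gamma}{\sqrt\Delta}=\bar Z+W^{-1}\,\frac{\langle\Psi_n\rangle-d_n\bar Z+O_{\mathrm P}(T^{-1/2})}{d_n+O_{\mathrm P}(1)}=\frac{\langle\Psi_n\rangle}{d_n}+o_{\mathrm P}\big((TL)^{-1/2}\big).$$

Multiply by $\sqrt{TL}$. Since $Lv_n/(\lambda d_n^2)\to1/(\lambda\kappa_q)$, (22) gives the stated limit.

Finally, $\Pi X$ in model (1) solves (3) with $b=\Pi\theta$, $a=\sigma^2I$ and reset point $\Pi\gamma$. In both models the limit covariance is the inverse of the corresponding information, by part (a) and the block-diagonal form of $\Gamma$. The limit is the same under local alternatives, so the estimator is regular and attains the convolution bound. ∎
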